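\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pa}{\operatorname{pa}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\Co}{\operatorname{Co}}
\newcommand{\ant}{\operatorname{ant}}

\title{AMP Chain Graphs: A Short Proof of the Decomposition Theorem\\ and a Correction on Minimal Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two central statements of \citet{jvj} on separation in Andersson--Madigan--Perlman chain graphs (AMP CGs). Their decomposition theorem says that if two separable vertices from different chain components share a node of a $p$-separation tree, then they can be separated inside a single node. We prove it at full strength directly from the definitions, using one orientation of the tree and one path in an augmented graph. Their main theorem on minimal separators reduces the search for such a separator to an augmented anterior graph. That statement cannot be proved, because it fails on three vertices. We show that it is valid exactly for the graphs without flags, and we give a replacement for two vertices in an arbitrary AMP CG. For two sets of vertices, no polynomial time replacement exists unless $\mathrm{P}=\mathrm{NP}$.
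\end{abstract}

\noindent\textbf{Keywords:} AMP chain graph, augmented graph, minimal separator, separation tree, decomposition, structure learning.

\section{Introduction}

A graphical model encodes conditional independence as separation in a graph. Constraint-based learning runs this correspondence backwards: it deletes the edge between two variables once it finds a set that separates them. The cost and the reliability of such learning depend on how far the search for that set can be narrowed.

Chain graphs have both directed and undirected edges, so they include directed acyclic graphs (DAGs) and undirected graphs. We use the interpretation of \citet{amp}. For this interpretation, \citet{jvj} state two results that narrow the search, and either may be regarded as the main theorem of their paper.\footnote{Our comments and statement numbers refer to the arXiv version.}

The first concerns minimality. Their Theorem~6, in a subsection headed ``Main Theorem'', asserts that the minimal separators of $X$ and $Y$ can be found in the undirected graph $(G_{\ant(X\cup Y)})^a$. We call it the \emph{reduction claim}.

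The second concerns learning. Their Theorem~16 (Section~5.2) confines the search to single nodes of a $p$-separation tree, and it is the basis of their \texttt{LCD-AMP} algorithm. We call it the \emph{decomposition theorem}. Its original proof uses three lemmas, the pairwise Markov property, a theorem on restricted separators, and two different separation criteria. It ends with a case analysis of the chains between the two vertices.

We treat both statements. The contributions are as follows.
\begin{enumerate}
\item We prove the decomposition theorem in full, with no auxiliary lemma and no case analysis of chains (Section~\ref{sec:dec}). The proof depends only on the definitions in Section~\ref{sec:def}.
\item We show that the reduction claim is false, so it has no proof at full strength. We determine exactly the graphs on which it holds for all $X$ and $Y$ (Section~\ref{sec:range}).
\item We give a correct reduction for two vertices in any AMP CG, and we show that deciding whether two sets have a separator is NP-complete (Section~\ref{sec:repair}).
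\end{enumerate}

\section{Basic Definitions and Concepts}\label{sec:def}

Graphs are finite. Two vertices are joined by at most one edge, which is an arrow $a\to b$ (then $a$ is a \emph{parent} of $b$) or a line $a-b$ (then $a$ is a \emph{neighbor} of $b$). In either case they are \emph{adjacent}. Paths may have length zero. A \emph{chain graph} $G=(V,E)$ has no partially directed cycle, that is, no cycle that contains an arrow and has all its arrows pointing the same way round. We write $G_A$ for the subgraph induced by $A$, and $\overline G$ for $G$ without its arrows. The connected components of $\overline G$ are the \emph{chain components}. A \emph{flag} is an induced subgraph $p\to b-c$, and $b$ is its \emph{middle vertex}.

The set of parents of $b$ is $\pa(b)$, and the \emph{family} of $b$ is $\fa(b)=\{b\}\cup\pa(b)$. A subscript names the graph when it is not $G$. The sets $\An(A)$, $\Co(A)$ and $\ant(A)$ are the smallest supersets of $A$ closed under taking parents, neighbors, and both, respectively. Members of $\ant(b)$ are \emph{anterior} to $b$. Since there is no partially directed cycle, no vertex is anterior to one of its parents. Hence two vertices that are anterior to each other lie in the same chain component.

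The \emph{extended subgraph} $G[A]=G_{\An(A)}\cup\overline G_{\Co(\An(A))}$ has vertex set $\Co(\An(A))$. It keeps all the lines in this set, but only the arrows whose heads lie in $\An(A)$.

The \emph{augmented graph} $H^a$ of a chain graph $H$ is undirected. It joins distinct vertices $s,t$ if they are adjacent in $H$ or are the ends of one of the configurations
\[
s\to b\gets t,\qquad s\to b-t,\qquad s-b\gets t,\qquad s\to b-c\gets t.
\]
This is the usual augmentation of triplexes and bi-flags. Call $\fa_H(b)\cup\fa_H(c)$ a \emph{block} of $H$ whenever $b=c$ or $b-c$ is a line of $H$. The pairs inside blocks are exactly the pairs just listed, so the definition says that
\begin{equation}\label{eq:block}
\text{two distinct vertices are adjacent in $H^a$ if and only if they share a block of $H$.}
\end{equation}
In particular, if $H$ is a subgraph of a chain graph $L$, then $H^a$ is a subgraph of $L^a$.

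\begin{definition}\label{def:sep}
Let $X,Y,Z\subseteq V$ be disjoint. In an undirected graph, $Z$ \emph{separates} $X$ and $Y$ if it meets every path from $X$ to $Y$. In the chain graph $G$, the set $Z$ \emph{$p$-separates} $X$ and $Y$ if it separates them in $(G[X\cup Y\cup Z])^a$. A separator of either kind is \emph{minimal} if no proper subset is a separator of that kind.
\end{definition}

This is Definition~1 of \citet{jvj}. The pathwise criterion in their Definition~2 defines the same relation \citep[Theorem~4.1]{lpm}, and our proofs do not use it.

Let $T$ be a tree whose nodes are subsets of $V$ with union $V$. The \emph{separator} of an edge $CC'$ is $K=C\cap C'$. Deleting the edge leaves two subtrees, and the unions $V_1,V_2$ of their nodes are the \emph{sides} of the edge. The following is the standard definition \citep{xgz,comment}, read with $p$-separation.

\begin{definition}
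The tree $T$ is a \emph{$p$-separation tree} for $G$ if, for every edge, the sets $V_1\setminus K$ and $V_2\setminus K$ are disjoint and $p$-separated by $K$.
\end{definition}

The three sets cover $V$, and $G[V]=G$. So the condition says that
\begin{equation}\label{eq:tree}
V_1\cap V_2=K,\quad\text{and every path of $G^a$ from $V_1$ to $V_2$ meets $K$.}
\end{equation}

\section{Minimal Separators in AMP Chain Graphs}\label{sec:min}

For disjoint sets $X,Y\subseteq V$, put
\[
M=\ant(X\cup Y),\qquad U=(G_M)^a.
\]
The reduction claim says that finding a minimal $p$-separator of $X$ and $Y$ in $G$ is equivalent to finding a minimal separator of $X$ and $Y$ in $U$. We first determine where this is true, and then ask what can replace it.

\subsection{The Range of the Reduction Claim}\label{sec:range}

\begin{example}[The reduction claim is false]\label{ex:flag}
Let $G$ be $x\to a-y$, with $X=\{x\}$ and $Y=\{y\}$. The only edge of $G[\{x,y\}]$ is $a-y$, so the empty set is a minimal $p$-separator. But $M=V$ and $U$ is a triangle, in which nothing separates $x$ and $y$.

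The claim can also fail when both problems have solutions. In $x\to p\to a-y$, the only minimal $p$-separator of $x$ and $y$ is $\emptyset$, while their only minimal separator in $U$ is $\{p\}$.
\end{example}

The faulty step in the original argument replaces $G[X\cup Y\cup Z]$ by $G_{\ant(X\cup Y\cup Z)}$, which can have more arrows. The graph $x\to a-y$ also refutes Theorem~9 of \citet{jvj}, which says that $S\cap M$ is a $p$-separator whenever some subset of $S$ is one: take $S=\{a\}$.

The next proposition is the part of the reduction that holds in every graph. It implies that all minimal $p$-separators lie in $M$.

\begin{proposition}\label{prop:ant}
If $Z$ $p$-separates $X$ and $Y$ in $G$, or separates them in $U$, then $Z\cap M$ $p$-separates them in $G$.
\end{proposition}

\begin{proof}
The graph $H=G[X\cup Y\cup(Z\cap M)]$ is a subgraph of both $G[X\cup Y\cup Z]$ and $G_M$. A path from $X$ to $Y$ in $H^a$ that avoids $Z\cap M$ lies in $M$, and so avoids $Z$. It is a path of both $(G[X\cup Y\cup Z])^a$ and $U$, which contradicts either hypothesis.
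\end{proof}

Flags are the only obstacle to the rest of the claim.

\begin{theorem}\label{thm:flag}
If the middle vertex of every flag of $G_M$ lies in $\An(X\cup Y)$, then the minimal $p$-separators of $X$ and $Y$ are exactly their minimal separators in $U$. This conclusion holds for all $X$ and $Y$ if and only if $G$ has no flag.
\end{theorem}

\begin{proof}
For the first assertion, by Proposition~\ref{prop:ant} it suffices to show that every $p$-separator $Z\subseteq M$ separates $X$ and $Y$ in $U$. Put $A=\An(X\cup Y\cup Z)$ and $H=G[A]$, and note that $\Co(A)\subseteq M$.

Consider an arrow $p\to b$ with $b\in\Co(A)\setminus A$. Choose a path $b=b_0-\dots-b_k$ on which only $b_k$ lies in $A$. For $i<k$, the vertex $b_i$ is not the middle of a flag. So $p\to b_i$ forces an edge between $p$ and $b_{i+1}$, and this edge is $p\to b_{i+1}$ because $G$ is a chain graph. Hence $p\to b_k$ and $p\in A$. Moreover, $p,b_{k-1},\dots,b_0$ is a path of $H^a$ that meets $A$ only in $p$. In particular $\Co(A)$ is closed under taking parents, so $\Co(A)=M$.

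Now let $st$ be an edge of $U$, with $s\in\fa(b)$ and $t\in\fa(c)$, where $b=c$ or $b-c$ in $G_M$. Either $s\in\fa_H(b)$, or a path as above leads from $s$ to $b$. The same holds for $t$ and $c$. By \eqref{eq:block}, $s$ and $t$ are therefore joined by a walk in $H^a$ whose other vertices lie outside $A$, and hence outside $Z$. A path from $X$ to $Y$ in $U$ that avoids $Z$ would thus give one in $H^a$, which is impossible.

For the second assertion, it remains to consider a graph with a flag $p\to b-c$. Take $X=\{p\}$ and $Y=\{c\}$. These vertices are adjacent in $U$, but they have a $p$-separator by Theorem~\ref{thm:pair} below.
\end{proof}

\subsection{Finding Minimal Separators in the Presence of Flags}\label{sec:repair}

For two vertices, one can still find a minimal separator in a single undirected graph, provided that the part of the separator inside their chain component is chosen first.

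\begin{theorem}\label{thm:pair}
Let $x,y$ be distinct non-adjacent vertices of an AMP CG $G$. Let $K$ be a minimal separator of $x$ and $y$ in $\overline G$, and put $A=\An(\{x,y\}\cup K)$. Then $A\setminus\{x,y\}$ separates $x$ and $y$ in $(G[A])^a$. A subset of $A\setminus\{x,y\}$ $p$-separates them in $G$ if and only if it separates them in $(G[A])^a$.
\end{theorem}

\begin{proof}
The proof is in Appendix~A.
\end{proof}

Separation in an undirected graph is preserved under enlarging the separator. So a minimal $p$-separator is found in polynomial time by two rounds of greedy deletion. The first shrinks $V\setminus\{x,y\}$ to a set $K$ in $\overline G$, and the second shrinks $A\setminus\{x,y\}$ in $(G[A])^a$.

For sets, and for restricted separators, the situation is different.

\begin{theorem}\label{thm:np}
The following problems are NP-complete for AMP CGs.
\begin{enumerate}
\item[(a)] Given disjoint non-adjacent sets $X,Y$ with $|X|=|Y|=2$, decide whether they have a $p$-separator.
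\item[(b)] Given two non-adjacent vertices and a set $S$ containing neither, decide whether some subset of $S$ $p$-separates them.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix~A.
\end{proof}

A minimal separator exists exactly when a separator does, and this is easy to decide in an undirected graph. So, unless $\mathrm P=\mathrm{NP}$, the reduction claim cannot be rescued by substituting for $U$ any undirected graph computable from $(G,X,Y)$ in polynomial time.

\section{Structure Learning by Decomposition}\label{sec:dec}

The decomposition theorem of \citet{jvj} is the equivalence of (b) and (c) below. The proof uses nothing from Section~\ref{sec:min}.

\begin{theorem}\label{thm:main}
Let $T$ be a $p$-separation tree for an AMP CG $G$, and let $u$ and $v$ lie in different chain components. The following are equivalent.
\begin{enumerate}
\item[(a)] The vertices $u$ and $v$ are not adjacent.
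\item[(b)] Some subset of $V$ $p$-separates $u$ and $v$.
\item[(c)] Either (i) no node of $T$ contains both $u$ and $v$, or (ii) some node contains both of them together with a set that $p$-separates them.
\end{enumerate}
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(b). Only case (i) needs an argument. On a path of $T$ from a node containing $u$ to a node containing $v$, take the edge that leaves the last node containing $u$. Its separator $K$ contains neither vertex. By \eqref{eq:tree}, $K$ separates them in $G^a$, and hence in the subgraph $(G[\{u,v\}\cup K])^a$.

(b)$\Rightarrow$(a). An edge between $u$ and $v$ would belong to $G[\{u,v\}\cup S]$ for every $S$.

(a)$\Rightarrow$(c). Suppose that some node contains both vertices. They lie in different chain components, so we may name them so that $u\notin\ant(v)$.

\emph{Choosing the node.} The set $\fa(u)$ is complete in $G^a$, so by \eqref{eq:tree} every edge of $T$ has a side that contains $\fa(u)$. Direct each edge toward one such side. Since $T$ has no cycles, among the nodes containing $u$ and $v$ there is one, $C$, with no edge directed to another of them. We claim that
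\begin{equation}\label{eq:cut}
\text{every path of $G^a$ from $v$ to a parent $w$ of $u$ meets $C\setminus\{v\}$.}
\end{equation}
By (a) we have $w\ne v$, so this is clear if $w\in C$. Otherwise $w$ lies on the far side of some edge $CC'$. It is not in $K=C\cap C'$, so it is not on the side of $C$. The edge is therefore directed toward $C'$, and $u$, being on both sides, lies in $K$. The choice of $C$ now gives $v\notin C'$. Thus $K\subseteq C\setminus\{v\}$, and \eqref{eq:cut} follows from \eqref{eq:tree}.

\emph{Choosing the separator.} Put
\[
N=\ant(\pa(u)\cup\{v\}),\qquad S=(C\cap N)\setminus\{v\},\qquad H=G[\{u,v\}\cup S].
\]
The vertex $u$ is not in $N$, so its chain component $\tau$ is disjoint from $N$. Since $\An(\{u,v\}\cup S)\subseteq N\cup\{u\}$, the vertices of $H$ lie in $N\cup\tau$, and no vertex of $\tau$ other than $u$ has a parent in $H$. Hence every block of $H$ lies in $N$ or in $\tau\cup\pa(u)$. By \eqref{eq:block}, a path from $v$ to $u$ in $H^a$ must reach $\pa(u)$ before it first leaves $N$. This initial segment is also a path of $G^a$, so by \eqref{eq:cut} it meets $C\setminus\{v\}$. As it lies in $N$, it meets $S$. Therefore $S\subseteq C$ $p$-separates $u$ and $v$.
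\end{proof}

As \citet{jvj} observe, the hypothesis on chain components cannot be dropped. The undirected part of their example already shows this.

\begin{example}
Let $G$ be the cycle $u-a-v-b-u$. The nodes $\{u,a,v\}$ and $\{u,b,v\}$ form a $p$-separation tree. The only $p$-separator of $u$ and $v$ is $\{a,b\}$, which lies in neither node.
\end{example}

\section{Related Work}

\subsection{Minimal Separators in Graphical Models}

\citet{ad} and \citet{tpp} reduced the search for minimum and minimal $d$-separators in a DAG to the moral graph of an ancestral set. Proposition~\ref{prop:ant} is their argument, which \citet[Propositions~3 and~4]{jvj} adapted to AMP CGs. \citet{lwf} gave the corresponding reduction under the Lauritzen--Wermuth--Frydenberg (LWF) interpretation. The two interpretations agree on graphs without flags \citep{amp}, so the positive part of Theorem~\ref{thm:flag} for those graphs can also be derived from that work. We know of no earlier refutation of the reduction claim and no earlier proof of Theorem~\ref{thm:np}.

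\subsection{Decomposition Theorems}

Theorem~\ref{thm:main} for DAGs is due to \citet{xgz}. \citet{mxg} proved a counterpart for LWF chain graphs. Recursive decompositions into two parts are treated by \citet{xg} for DAGs and by \citet{li} for maximal ancestral graphs.

The closest earlier proof is that of \citet{comment}, who simplified the DAG argument to five lemmas. Appendix~A of \citet{jvj} adapts it to AMP CGs, and it is the only earlier proof of Theorem~\ref{thm:main} that we know. That appendix cites the false Theorem~9, although the instance it needs is covered by Proposition~\ref{prop:ant}.

We take two ideas from these proofs: move toward the family of $u$ while keeping $u$ and $v$ in the node, and intersect the resulting node with an ancestral or anterior set. Directing the edges of a tree toward a complete set is a standard device for tree-decompositions \citep[Chapter~12]{diestel}. Our simplification lies in the verification. The orientation yields \eqref{eq:cut} without first locating a node that contains $\fa(u)$. The observation that every block lies in $N$ or in $\tau\cup\pa(u)$ then replaces the lemma on chains that leave the anterior set, the pairwise Markov property, the theorem on restricted separators, and all the cases for the first edge of a chain.

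\section{Conclusion}

The decomposition theorem behind \texttt{LCD-AMP} holds as stated, and it follows in a few lines from the augmentation criterion. The reduction claim holds for all pairs of sets precisely when the graph has no flag. In general AMP CGs, a minimal separator of two vertices can still be found in polynomial time, while the versions for sets and for restricted separators are NP-hard. We have not settled the complexity of testing minimality, or of listing all minimal separators of two vertices, in graphs with flags.

\section*{Appendix A. Proofs of Theorems \ref{thm:pair} and \ref{thm:np}}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Name the vertices so that either they share a chain component or $x\notin\ant(y)$, and let $\tau$ be the chain component of $x$. By minimality, $K\subseteq\tau$ in the first case and $K=\emptyset$ in the second. So every vertex of $A$ is anterior to $x$ or to $y$. A child of a vertex of $\tau$ is anterior to neither, since otherwise it would be anterior to its parent or, in the second case, would make $x$ anterior to $y$. Hence no vertex of $\tau$ has a child in $A$, and $A\cap\tau\subseteq K\cup\{x,y\}$.

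Let $R$ be the set of vertices reachable from $x$ in $\overline G$ without meeting $K$. Then $y\notin R$ and $R\cap A=\{x\}$. Vertices of $R$ have no children in $G[A]$. So if the block of $G[A]$ determined by $b$ and $c$ meets $R$, then $b$ or $c$ lies in $R$, and both lie in $R\cup K$. The block is then contained in
\[
R\cup\bigcup_{z\in K\cup\{x\}}\fa(z).
\]
This set lies in $R\cup A$. It omits $y$, because $y$ is not a parent of $x$ and because $y\in\tau$ whenever $K\ne\emptyset$. Thus, on any path from $x$ to $y$ in $(G[A])^a$, the first vertex outside $R$ belongs to $A\setminus\{x,y\}$. This proves the first assertion.

Let $Z\subseteq A\setminus\{x,y\}$. If $K\subseteq Z$, then $G[\{x,y\}\cup Z]=G[A]$, and the two separation statements are identical. Otherwise $Z\cap\tau$ is a proper subset of $K$, so some path of lines from $x$ to $y$ avoids $Z$. This path lies in both $G[\{x,y\}\cup Z]$ and $G[A]$, so both statements are false.
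\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Definition~\ref{def:sep} can be checked in polynomial time, so both problems are in NP. We reduce from the NP-complete problem of deciding whether a conjunction of clauses with three literals each is satisfiable \citep{gj}.

(a) Take $X=\{x,x'\}$ and $Y=\{y,y'\}$. For each variable $i$ and each clause $j$, add the paths
\[
x'\to t_i-f_i\gets y',\qquad\qquad x-c_{j1}-c_{j2}-c_{j3}-y.
\]
The vertices $t_i$ and $f_i$ stand for the two literals of variable $i$. Add an arrow to $c_{jk}$ from the $k$th literal of clause $j$. Arrange the vertices in three layers: $\{x',y'\}$, the literals, and the rest. Lines stay within a layer and arrows go to the next layer, so this is a chain graph $G$. No edge joins $X$ to $Y$.

Suppose that $Z$ $p$-separates $X$ and $Y$. Each clause path lies in $G[X\cup Y\cup Z]$ and so meets $Z$. Hence each clause has a literal in $\An(Z)$. If both $t_i$ and $f_i$ were in $\An(Z)$, then $x'$ and $y'$ would share a block of $G[X\cup Y\cup Z]$, which is impossible. So the literals in $\An(Z)$ are consistent, and they extend to a satisfying assignment.

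Conversely, given a satisfying assignment, let $Z$ consist of the true literals and their children. The set $A=X\cup Y\cup Z$ is closed under taking parents. In $G[A]$, the block of the line $t_i-f_i$ is $\{x',t_i,f_i\}$ if $t_i$ is true, and $\{y',t_i,f_i\}$ otherwise. The block of a line on a clause path consists of its two ends and some true literals. Every other block is a singleton or is contained in one of these. Deleting $Z$ from $(G[A])^a$ therefore leaves three parts with no edges between them: a star centered at $x'$, a star centered at $y'$, and what remains of the clause paths. Every clause path has lost a vertex, so $Z$ $p$-separates $X$ and $Y$.

(b) In the same graph, put $S=V\setminus(X\cup Y)$. Add a vertex $x^*$ with parents $x,x'$ and a vertex $y^*$ with parents $y,y'$. For $Z\subseteq S$, the blocks of the extended subgraph of $\{x^*,y^*\}\cup Z$ are those of $G[X\cup Y\cup Z]$ together with $X\cup\{x^*\}$ and $Y\cup\{y^*\}$. Hence $Z$ $p$-separates $x^*$ and $y^*$ in the new graph if and only if it $p$-separates $X$ and $Y$ in $G$.
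\end{proof}

\begin{thebibliography}{99}

\bibitem[Acid and de~Campos(1996)]{ad}
S.~Acid and L.~M. de~Campos.
An algorithm for finding minimum d-separating sets in belief networks.
In \emph{Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence}, pages 3--10, 1996.

\bibitem[Andersson et~al.(2001)]{amp}
S.~A. Andersson, D.~Madigan, and M.~D. Perlman.
Alternative Markov properties for chain graphs.
\emph{Scandinavian Journal of Statistics}, 28(1):33--85, 2001.

\bibitem[Diestel(2017)]{diestel}
R.~Diestel.
\emph{Graph Theory}. Springer, 5th edition, 2017.

\bibitem[Garey and Johnson(1979)]{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem[Javidian and Valtorta(2018a)]{comment}
M.~A. Javidian and M.~Valtorta.
Comment on: Decomposition of structural learning about directed acyclic graphs.
arXiv:1806.11103, 2018a.

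\bibitem[Javidian and Valtorta(2018b)]{lwf}
M.~A. Javidian and M.~Valtorta.
Finding minimal separators in LWF chain graphs.
In \emph{Proceedings of the Ninth International Conference on Probabilistic Graphical Models}, pages 193--200, 2018b.

\bibitem[Javidian et~al.(2020)]{jvj}
M.~A. Javidian, M.~Valtorta, and P.~Jamshidi.
AMP chain graphs: Minimal separators and structure learning algorithms.
\emph{Journal of Artificial Intelligence Research}, 69:419--470, 2020. arXiv:2002.10870.

\bibitem[Levitz et~al.(2001)]{lpm}
M.~Levitz, M.~D. Perlman, and D.~Madigan.
Separation and completeness properties for AMP chain graph Markov models.
\emph{The Annals of Statistics}, 29(6):1751--1784, 2001.

\bibitem[Li et~al.(2026)]{li}
Z.~Li, F.~Xie, S.~Nie, X.~Guo, R.~Wang, and H.~Zhang.
A recursive decomposition framework for causal structure learning in the presence of latent variables.
arXiv:2605.10651, 2026.

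\bibitem[Ma et~al.(2008)]{mxg}
Z.~Ma, X.~Xie, and Z.~Geng.
Structural learning of chain graphs via decomposition.
\emph{Journal of Machine Learning Research}, 9:2847--2880, 2008.

\bibitem[Tian et~al.(1998)]{tpp}
J.~Tian, A.~Paz, and J.~Pearl.
Finding minimal d-separators.
Technical Report R-254, UCLA, 1998.

\bibitem[Xie and Geng(2008)]{xg}
X.~Xie and Z.~Geng.
A recursive method for structural learning of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 9:459--483, 2008.

\bibitem[Xie et~al.(2006)]{xgz}
X.~Xie, Z.~Geng, and Q.~Zhao.
Decomposition of structural learning about directed acyclic graphs.
\emph{Artificial Intelligence}, 170(4--5):422--439, 2006.

\end{thebibliography}

\end{document}
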